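\documentclass{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\prob}{{\bf P}}
\newcommand{\e}{{\bf E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Convergence of Online Actor-Critic Algorithms to Trembling-Hand Perfect Policies: A Sharp Condition on the Exploration Rate}
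\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online actor-critic algorithms mix random actions into the policy and let the exploration rate decay to zero. Convergence proofs treat this exploration as an error term. We prove that it selects among the optimal policies, and we find the exact condition under which the selection succeeds. We study the tabular softmax algorithm of Wang and Sirignano, both as an ODE and as a stochastic algorithm with a decaying critic step. If exploration decays slowly, the actor converges almost surely to the set of trembling-hand perfect policies, which remain optimal under every small rate of uniform action noise. In safety problems these policies tolerate the largest possible number of faulty actions. To each action that is optimal but not perfect we attach an integer, its depth, computed from the Bellman equation. When the states with such actions also have a suboptimal action, and the rewards and initial critic are positive, an integral test on the depths is necessary and sufficient for convergence to perfect policies. If exploration decays like $\tau^{-\kappa}$ in the accumulated learning rate $\tau$, the test is $\kappa D^*\le 1$, where $D^*$ is the largest depth. This is an analogue of Hajek's theorem for simulated annealing. One choice of rates passes the test in every communicating MDP and gives a polynomial convergence rate.
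\end{abstract}

\section{Introduction}

Actor-critic (AC) algorithms \cite{konda1999,konda2000} learn a policy and its value function together, and they are a basic tool of reinforcement learning (RL) \cite{sutton2018}. In the online version, both models are updated after every transition. To keep every action in the data, the policy is usually mixed with uniformly random actions, with a weight $\eta_t$ that decays to zero. Wang and Sirignano \cite{ws} derived an ODE limit for such an algorithm and proved that its policy approaches the optimal value at rate $O(1/\log t)$. Their proof uses the condition $\int_0^\infty\zeta_t\eta_t\,dt<\infty$, where $\zeta_t$ is the learning rate of the actor. This condition makes exploration a summable error. Two questions remain: which optimal policy does the algorithm learn, and what does the decay rate of exploration control?

These questions matter because optimal policies are often far from unique. A grid has many shortest paths, and in a survival task every policy that avoids failure is optimal. Some of these policies fail after one wrong action, while others withstand many. The objective function does not distinguish them.

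In this paper we show that the two questions are linked. The critic of \cite{ws} evaluates the exploring policy. The actor is therefore trained in an environment where its hand trembles with probability $\eta_t$. Two optimal actions then differ in value by an amount of order $\eta_t^k$, for some integer $k$, unless they remain exactly tied. We prove that the actor detects all of these vanishing differences if $\eta_t$ decays slowly enough. It then converges to the policies that are optimal for every small trembling probability. If $\eta_t$ decays too quickly, the actor can settle permanently on a fragile action. We determine the boundary between the two regimes, separately for each Markov decision process (MDP) that satisfies a mild condition. The natural guess for this boundary, $\int_0^\infty\zeta_t\eta_t^k\,dt=\infty$, is wrong. The exponent $k$ must be replaced by a larger integer, which depends on the worse actions available in the same state.

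\subsection{Related literature}

\paragraph{Policy gradient} For the softmax policy gradient method \cite{sutton1999} with exact values, convergence to the optimal value is proven in \cite{agarwal}, and the rate $O(1/t)$ in \cite{mei}. The constant in this rate can be enormous \cite{li2023}. Lattimore \cite{lattimore1} shows for bandits that many bad arms can amplify an accidental lead of one good arm over another. The same mechanism lies behind our threshold. We use the conservation of the sum of the logits, as in \cite{agarwal}, and the variables $e^{-\theta}$, which also appear in \cite{lattimore2}.

\paragraph{Actor-critic} Finite-time bounds for online AC algorithms are proven in \cite{hamza,khodadadian,kumar,wu}, among many other papers. They control the gradient or the value and do not identify the limiting policy. The results that we know on policy selection concern entropy. Natural AC without explicit exploration stays in a Kullback--Leibler ball around the maximum-entropy optimal policy \cite{hu}, and mirror descent with vanishing entropy regularization converges to that policy \cite{li2024}.

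\paragraph{Exploration and perfection} With a fixed exploration rate, on-policy methods learn to allow for their own mistakes; see \cite{john} and the cliff-walking example in \cite{sutton2018}. With vanishing exploration, SARSA converges to the optimal values \cite{singh}. Trembling-hand perfection is due to Selten \cite{selten}, and we use its version with uniform trembles. The idea that an $\epsilon$-greedy learner aims at a perfect policy is stated informally in \cite{garrido}. Ranking policies by an expansion in a small parameter goes back to Blackwell \cite{blackwell} and Veinott \cite{veinott}. We are not aware of an earlier theorem on this selection for an AC algorithm with vanishing exploration.

\paragraph{Stochastic approximation and annealing} Hajek \cite{hajek} proved that simulated annealing with temperatures $T_n$ converges in probability to the global minima if and only if $\sum_n e^{-d^*/T_n}=\infty$, where $d^*$ is the largest depth of a non-global local minimum. Our result has a similar form, with the exploration rate in place of $e^{-1/T_n}$, but the mechanism and the proof are different. The classical ODE method \cite{benaim} discards perturbations that tend to zero, so it does not see the effect studied here. We do borrow its argument for Lyapunov functions with few critical values, and we apply it at each scale $\eta_t^k$.

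\section{Actor-Critic Algorithms}\label{sec:alg}

Let $\mathcal{M}=(\X,\A,p,\mu,r,\gamma)$ be an MDP with finite state space $\X$, $K=|\A|\ge2$ actions, transition probabilities $p$, initial distribution $\mu$, reward $r$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. For a policy $f$, define
\[
V^f(x)=\e\Big[\sum_{i\ge0}\gamma^i r(x_i,a_i)\,\Big|\,x_0=x\Big],\qquad Q^f(x,a)=r(x,a)+\gamma\sum_y p(y|x,a)V^f(y),
\]
and let $V^*$ be the optimal value function. We write $\langle f,Q\rangle(x)=\sum_a f(x,a)Q(x,a)$, and $\norm{\cdot}$ is the maximum norm. The actor is the softmax policy
\[
f_\theta(x,a)=\frac{e^{\theta(x,a)}}{\sum_b e^{\theta(x,b)}}.
\]
The updates below preserve $\sum_a\theta(x,a)$, and adding a constant to $\theta(x,\cdot)$ has no effect on the policy. We therefore assume throughout that $\sum_a\theta(x,a)=0$ for all $x$.

Let $\zeta_t$ be the learning rate, $\eta_t$ the exploration rate, and $\tau_t=\int_0^t\zeta_s\,ds$ the \emph{actor time}. At step $n$ the algorithm holds an actor $\theta_n$ and a critic $Q_n$. Set
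\[
f_n=f_{\theta_n},\qquad g_n=(1-\eta_n)f_n+\frac{\eta_n}{K},\qquad \beta_n=\tau_{n+1}-\tau_n,\qquad \alpha_n=(n+1)^{-1/2}.
\]
As in \cite{ws}, the critic follows the exploring policy $g_n$ in $\mathcal{M}$, and the actor follows $f_n$ in a copy of $\mathcal{M}$ with restarts. Step $n$ draws
\begin{equation}\label{eq:samples}
a_n\sim g_n(x_n,\cdot),\quad x_{n+1}\sim p(\cdot|x_n,a_n),\qquad\qquad \tilde x_n\sim\rho_n,\quad \tilde a_n\sim f_n(\tilde x_n,\cdot),
\end{equation}
where $\rho_0=\mu$ and $\rho_n=\gamma p(\cdot|\tilde x_{n-1},\tilde a_{n-1})+(1-\gamma)\mu$. Let $\mathcal{F}_n$ be generated by $x_0$ and the samples of the steps before $n$. Given $\mathcal{F}_n$, the two pairs of draws in \eqref{eq:samples} are independent. The updates are
\begin{equation}\label{eq:alg}
\begin{aligned}
Q_{n+1}(x,a)&=Q_n(x,a)+\alpha_n\one_{\{x_n=x,\,a_n=a\}}\big[r(x,a)+\gamma\langle g_n,Q_n\rangle(x_{n+1})-Q_n(x,a)\big],\\
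\theta_{n+1}(x,a)&=\theta_n(x,a)+\beta_n\one_{\{\tilde x_n=x\}}Q_n(x,\tilde a_n)\big[\one_{\{\tilde a_n=a\}}-f_n(x,a)\big].
\end{aligned}
\end{equation}
These are the updates of \cite{ws} with different step sizes. There the critic step is a constant $\alpha/N$, and $N\to\infty$ on a fixed time interval. We let the critic step decay because we follow a single run for all time. The limit obtained in \cite{ws} is
\begin{equation}\label{eq:ode}
\begin{aligned}
\frac{dQ_t}{dt}(x,a)&=\alpha\,\pi^{g_t}(x,a)\Big[r(x,a)+\gamma\sum_y p(y|x,a)\langle g_t,Q_t\rangle(y)-Q_t(x,a)\Big],\\
\frac{d\theta_t}{dt}(x,a)&=\zeta_t\,\rho^{f_t}(x)f_t(x,a)\big[Q_t(x,a)-\langle f_t,Q_t\rangle(x)\big].
\end{aligned}
\end{equation}
Here $\alpha>0$, $f_t=f_{\theta_t}$, $g_t=(1-\eta_t)f_t+\eta_t/K$, and $\pi^{g}$ and $\rho^f$ are the stationary distributions of the two chains. (The normalization of $\rho^f$ in \cite{ws} differs by the factor $H$, which can be absorbed into $\zeta_t$.) We analyse both \eqref{eq:alg} and \eqref{eq:ode}.

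\paragraph{Challenges for mathematical analysis:} The signal that separates two optimal actions tends to zero. It competes with the sampling noise, with the critic error, and with the mistakes that the actor still makes in other states. The objective also moves with $\eta_t$. Finally, a softmax actor can give a better action so little probability that this action never recovers. An exact threshold requires matching upper and lower bounds on this effect.

\paragraph{Overview of the proof:} We first show that \eqref{eq:alg} and \eqref{eq:ode} both give solutions of one equation for the actor, with an error $1/\tau$ in the advantages. For this equation, the value error divided by $\eta^k$ converges to one of finitely many vectors. If the limit is not zero, some action keeps an advantage of order $\eta^k$ forever. In the variables $e^{-\theta}$, the question of whether this is possible reduces to the growth of the softmax denominator, which we estimate from both sides.

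\section{Main Result}\label{sec:main}

The following three assumptions are in force throughout.

\begin{assumption}\label{as:mdp}
The rewards lie in $[0,1]$, the entries of the initial critic $Q_0$ lie in $[0,H]$, and $\mu(x)>0$ for all $x$.
\end{assumption}

\begin{assumption}\label{as:reach}
There are constants $L,n_0\ge1$ and $c_0>0$ with the following property. For any $\eta\in(0,1]$, any initial state, and any history-dependent rule that gives each action probability at least $\eta/K$, each state-action pair is visited in the first $L$ steps with probability at least $c_0\eta^{n_0}$.
\end{assumption}

Assumption \ref{as:reach} holds in every communicating MDP with $L=n_0=|\X|$, as one sees by following a shortest path to the pair. If all transition probabilities are positive, it holds with $L=2$ and $n_0=1$.

\begin{assumption}\label{as:rates}
The rates are $\zeta_t=\zeta_0(1+t)^{\lambda-1}$ and $\eta_t=\eta(\tau_t)$, with $\zeta_0>0$ and $\lambda\ge0$. The function $\eta:[0,\infty)\to(0,1]$ is $C^1$, non-increasing and tends to zero. For some $\kappa\in[0,\infty)$,
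\begin{equation}\label{eq:rates}
\lim_{\tau\to\infty}\frac{\tau\eta'(\tau)}{\eta(\tau)}=-\kappa,\qquad (2+n_0\kappa)\lambda<\frac12 .
\end{equation}
\end{assumption}

\begin{remark}
The first condition in \eqref{eq:rates} gives $\eta(\tau)=\tau^{-\kappa+o(1)}$. The second keeps the critic accurate. For $\lambda>0$, the power law $\eta_t=(1+t)^{-\kappa\lambda}$ has index $\kappa$. The rates of \cite{ws} are $\lambda=0$ and $\eta_t=1/(1+\log^2(1+t))$, so that $\kappa=2$. The same exploration rate with $\lambda>0$ has $\kappa=0$.
\end{remark}

Let $\mathcal{M}_\eta$ be the MDP in which the chosen action is replaced by a uniformly random one with probability $\eta$. Its reward and transition probabilities are
\[
r_\eta(x,a)=(1-\eta)r(x,a)+\frac\eta K\sum_b r(x,b),\qquad p_\eta(\cdot|x,a)=(1-\eta)p(\cdot|x,a)+\frac\eta K\sum_b p(\cdot|x,b).
\]
Let $V^f_\eta$ be the value of $f$ in $\mathcal{M}_\eta$, and let $V^*_\eta$ be the optimal value. Define the gaps
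\[
\Delta_\eta(x,a)=\max_b Q^*_\eta(x,b)-Q^*_\eta(x,a),\qquad\text{where}\quad Q_\eta^*(x,a)=r(x,a)+\gamma\sum_yp(y|x,a)V^*_\eta(y).
\]
The next lemma is Blackwell's argument \cite{blackwell}. Its proof is in Appendix \ref{app:orders}.

\begin{lemma}\label{lem:orders}
There is $\bar\eta\in(0,\frac12]$ such that $V^*_\eta$ and $\Delta_\eta$ are rational functions of $\eta$ without poles on $[0,\bar\eta]$. Each gap is either zero on this interval, or is positive on $(0,\bar\eta]$ and vanishes to order at most $|\X|$ at $\eta=0$. Every state has an action of the first kind.
\end{lemma}

\begin{definition}
The \emph{order} $\ord(x,a)$ is the order of vanishing of $\Delta_\eta(x,a)$ at $\eta=0$. Actions of order $0$ are the suboptimal actions of $\mathcal{M}$. Actions of order $\infty$ are \emph{perfect}. The remaining actions are optimal but not perfect, and we call them \emph{fragile}. A policy is \emph{$k$-robust} if it uses only actions of order greater than $k$, and \emph{perfect} if it uses only perfect actions.
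\end{definition}

By the identity \eqref{eq:gap} below, $f$ is $k$-robust exactly when $V^*_\eta-V^f_\eta=O(\eta^{k+1})$. It is perfect exactly when it is optimal in $\mathcal{M}_\eta$ for every $\eta\in[0,\bar\eta]$. The $0$-robust policies are the optimal policies.

\begin{definition}
For a pair $(x,a)$ of finite order $k$, let $B$ be the set of actions $b$ with $\ord(x,b)<k$. Put $m(x,a)=1+|B|$. The \emph{depth} and the \emph{escape integral} of the pair are
\begin{equation}\label{eq:depth}
D(x,a)=k+\sum_{b\in B}\big(k-\ord(x,b)\big),\qquad I(x,a)=\int_1^\infty\Big(\tau\,\eta(\tau)^{D(x,a)}\Big)^{1/m(x,a)}\,\frac{d\tau}{\tau}.
\end{equation}
The \emph{critical depth} $D^*$ is the largest depth of a fragile pair, or $0$ if there is none.
\end{definition}

The escape integral is infinite if $\kappa D(x,a)<1$ and finite if $\kappa D(x,a)>1$. Our two theorems show that it decides whether fragile actions can survive.

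\begin{theorem}[Convergence to Perfect Policies]\label{thm:conv}
The following statements hold for the ODE \eqref{eq:ode}, and almost surely for the algorithm \eqref{eq:alg} with $t=n$, from every initial actor.
\begin{itemize}
\item[(i)] Let $k\ge0$. Suppose that every fragile pair of order at most $k$ satisfies
\begin{equation}\label{eq:test}
I(x,a)=\infty\qquad\text{and}\qquad\kappa\ord(x,a)<1.
\end{equation}
Then every limit point of $f_t$ is $k$-robust. In particular, every limit point is optimal for all rates allowed by Assumption \ref{as:rates}.
\item[(ii)] Suppose that every fragile pair satisfies \eqref{eq:test}. Then every limit point of $f_t$ is perfect, and
\begin{equation}\label{eq:rate}
\norm{V^*-V^{f_t}}=O\Big(\frac1{\tau_t}\Big),\qquad f_t(x,a)=O\Big(\frac{1}{\tau_t\,\eta_t^{\ord(x,a)}}\Big)\quad\text{if }\ord(x,a)<\infty.
\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}[Lock-in]\label{thm:lock}
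Let $(x,a)$ be a fragile pair with $I(x,a)<\infty$, and suppose that the state $x$ has a suboptimal action.
\begin{itemize}
\item[(i)] For the ODE \eqref{eq:ode}, $f_t(x,a)\to1$ for every $\theta_0$ in a non-empty open set and every $Q_0$.
\item[(ii)] If the rewards and the entries of $Q_0$ are positive, then for every $\theta_0$ the algorithm \eqref{eq:alg} satisfies $\prob\big(f_n(x,a)\to1\big)>0$.
\end{itemize}
\end{theorem}

\begin{corollary}[Sharp Condition]\label{cor:sharp}
Suppose that every state with a fragile action has a suboptimal action, and that $r$ and $Q_0$ are positive. Fix any $\theta_0$ in \eqref{eq:alg}. Then all limit points of $f_n$ are almost surely $k$-robust if and only if $I(x,a)=\infty$ for every fragile pair of order at most $k$. In particular, if $\lambda,\kappa>0$ and $\eta_t=(1+t)^{-\kappa\lambda}$, then
\[
f_n\text{ converges a.s.\ to the set of perfect policies}\iff\kappa D^*\le1\iff\int_0^\infty\zeta_t\,\eta_t^{D^*}dt=\infty .
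\]
\end{corollary}

\begin{corollary}[One Choice of Rates for All MDPs]\label{cor:universal}
Let $0<\lambda<\frac14$ and $\eta_t=1/(1+\log^2(1+t))$. In every communicating MDP satisfying Assumption \ref{as:mdp}, the algorithm \eqref{eq:alg} converges almost surely to the set of perfect policies, and $\norm{V^*-V^{f_n}}=O(n^{-\lambda})$.
\end{corollary}

Perfection has a concrete meaning in \emph{safety problems}, where the reward takes two values and the pairs with the lower value are called failures. Consider the state-action paths from $x$ that have positive transition probabilities and end in a failure. A step of such a path is a \emph{fault} if $f$ gives its action probability zero. The \emph{margin} $\mar^f(x)$ is the least number of faults on any such path. Controllers that withstand as many faults as possible are constructed from a known model in \cite{dallal}. The next corollary shows that the algorithm finds them from samples.

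\begin{corollary}[Maximal Margin]\label{cor:margin}
In a safety problem, under the hypothesis of Theorem \ref{thm:conv}(ii), every limit point $f$ satisfies $\mar^f(x)=\max_{f'}\mar^{f'}(x)$ for all $x$.
\end{corollary}

\begin{example}
Let $K\ge3$, and take three states: a junction, a road and a cliff path. At the junction, action $1$ leads to the road and action $2$ to the cliff path, both with reward $1$. The other $K-2$ actions lead to the road with reward $0.9$. On the road every action has reward $1$. On the cliff path one action has reward $1$ and the others have reward $0.1$. Both of these states lead back to the junction. The only fragile pair is action $2$ at the junction. Its gap is $0.9\gamma\eta(K-1)/K$, so it has order $1$ and depth $K-1$. With power-law exploration and $Q_0>0$, the algorithm almost surely learns to avoid the cliff if and only if $\kappa\le1/(K-1)$. The threshold is thus set by the number of actions that the algorithm discards in any case.
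\end{example}

\begin{remark} We add four comments on these results.
\begin{itemize}
\item[(1)] The condition $\int_0^\infty\zeta_t\eta_t\,dt<\infty$ of \cite{ws} forces $\kappa\ge1$. A fragile action in a state with a suboptimal action has depth at least $2$. Under that condition, Theorem \ref{thm:lock} therefore applies to every such action. Corollary \ref{cor:universal} keeps the exploration rate of \cite{ws} and obtains perfect policies by letting the actor's learning rate decay more slowly.
\item[(2)] Each state has a perfect action, so $D(x,a)\le(K-1)\ord(x,a)$ and $D^*\le(K-1)|\X|$.
\item[(3)] If the optimal actions are unique, there are no fragile pairs, and Theorem \ref{thm:conv} gives almost sure convergence at rate $O(1/\tau_t)$. The constants in \eqref{eq:rate} depend on the MDP and on the run. We have not optimized the range of $\lambda$, and we make no claim about sample complexity.
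\item[(4)] Theorem \ref{thm:lock} does not cover states in which all actions are optimal, and it does not bound the probability of lock-in from below.
\end{itemize}
\end{remark}

\section{Derivation of the Approximate Actor Flow}\label{sec:derive}

We reduce \eqref{eq:alg} and \eqref{eq:ode} to one equation in three steps:
\begin{itemize}
\item Bound the critic and the speed of the actor.
\item Show that the critic error is $o(1/\tau_t)$, whatever the actor does.
\item Remove the actor's sampling noise by a small shift of the logits.
\end{itemize}
The letters $c$ and $C$ denote positive constants that may change from line to line. For $g=(1-\eta)f+\eta/K$, define the advantage
\[
A^f_\eta(x,a)=Q^{g}(x,a)-\langle f,Q^{g}\rangle(x),
\]
and put $\underline\rho=(1-\gamma)\min_x\mu(x)$.

\begin{definition}
An \emph{approximate flow} on $[T_0,\infty)$ is a locally absolutely continuous curve $\theta(\tau)$ with $\sum_a\theta(\tau)(x,a)=0$ for all $x$, such that for almost every $\tau$
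\begin{equation}\label{eq:flow}
\frac{d\theta}{d\tau}(x,a)=\rho(\tau,x)\,f(x,a)\big[A^f_\eta(x,a)+\epsilon(\tau,x,a)\big],\qquad \underline\rho\le\rho\le1,\quad|\epsilon|\le\frac1\tau .
\end{equation}
Here $f=f_{\theta(\tau)}$ and $\eta=\eta(\tau)$, and the functions $\rho$ and $\epsilon$ are measurable but otherwise arbitrary.
\end{definition}

It is essential that the error $\epsilon$ is multiplied by $f(x,a)$. This keeps \eqref{eq:flow} informative for actions of very small probability.

\subsection{A Priori Bounds}

Each entry of the critic moves towards a target in $[0,H]$, and $\alpha_n\le1$. Hence the entries of $Q_n$ and $Q_t$ stay in $[0,H]$, and
\begin{equation}\label{eq:speed}
\norm{\theta_{n+1}-\theta_n}\le H\beta_n,\qquad\norm{d\theta_t/dt}\le H\zeta_t .
\end{equation}
By Assumption \ref{as:reach}, the chain under a policy $g\ge\eta/K$ is irreducible. So $\pi^g$ is smooth in $g$, and \eqref{eq:ode} has a unique global solution. Applying the assumption to the stationary chain gives $\pi^{g}\ge c_0\eta^{n_0}/L$.

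The maps $g\mapsto Q^g$ and $(f,\eta)\mapsto A^f_\eta$ are smooth on compact sets, and $\eta'$ is bounded. Together with \eqref{eq:speed} this gives
\begin{equation}\label{eq:drift}
\norm{Q^{g_{n+1}}-Q^{g_n}}\le C\beta_n,\qquad\norm{dQ^{g_t}/dt}\le C\zeta_t .
\end{equation}
Finally, Assumption \ref{as:rates} implies
\begin{equation}\label{eq:powers}
\tau_t=t^{\lambda+o(1)}\to\infty,\qquad\eta_t=t^{-\kappa\lambda+o(1)},\qquad\beta_n\le Cn^{\lambda-1}.
\end{equation}

\subsection{Evolution of the Critic Error}

For the proof of Theorem \ref{thm:lock} we also need \emph{steered} runs of \eqref{eq:alg}. In a run steered until step $n_1$, the actor's samples $(\tilde x_n,\tilde a_n)$ for $n<n_1$ are prescribed in advance, and everything else is unchanged. The bounds above hold for steered runs as well.

\begin{lemma}\label{lem:critic}
Let $\phi_t=Q_t-Q^{g_t}$.
\begin{itemize}
\item[(i)] For \eqref{eq:ode}, $\tau_t\norm{\phi_t}\to0$ uniformly in the initial condition.
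\item[(ii)] For \eqref{eq:alg}, there are $\lambda'>\lambda$ and $C$ such that $\prob(\norm{\phi_n}>n^{-\lambda'})\le Cn^{-2}$ for all $n\ge1$. The same constants work for every steered run.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\xi$ for a state-action pair and $P^g\phi(\xi)=\sum_yp(y|\xi)\langle g,\phi\rangle(y)$.

(i) The Bellman equation for $Q^{g_t}$ gives
\[
\frac{d\phi_t}{dt}(\xi)=\alpha\pi^{g_t}(\xi)\big[\gamma P^{g_t}\phi_t(\xi)-\phi_t(\xi)\big]-\frac{dQ^{g_t}}{dt}(\xi).
\]
At an entry of largest modulus this yields $\frac{d}{dt}\norm{\phi_t}\le-c\eta_t^{n_0}\norm{\phi_t}+C\zeta_t$ for almost every $t$. Integrating over $[t/2,t]$,
\[
\norm{\phi_t}\le H\exp(-ct\eta_t^{n_0})+C\zeta_t\eta_t^{-n_0}\le t^{\lambda-1+n_0\kappa\lambda+o(1)}.
\]
The claim follows from \eqref{eq:rates} and \eqref{eq:powers}.

(ii) Choose $\delta$ with $n_0\kappa\lambda<\delta<\frac12-2\lambda$. For large $n$, consider the window $n-n'\le j\le n$ with $n'=\lfloor n^{1/2+\delta}\rfloor\le n/2$. Put $\alpha_j(\xi)=\alpha_j\one_{\{(x_j,a_j)=\xi\}}$. Then
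\[
\phi_{j+1}(\xi)=\phi_j(\xi)+\alpha_j(\xi)\big[\gamma P^{g_j}\phi_j(\xi)-\phi_j(\xi)\big]+S_{j+1}(\xi)-S_j(\xi),
\]
where $S_{n-n'}=0$ and
\[
S_{j+1}(\xi)-S_j(\xi)=\gamma\alpha_j(\xi)\big[\langle g_j,Q_j\rangle(x_{j+1})-P^{g_j}Q_j(\xi)\big]-\big[Q^{g_{j+1}}(\xi)-Q^{g_j}(\xi)\big].
\]
The first term is a martingale difference bounded by $Cn^{-1/2}$. By the Azuma--Hoeffding inequality and \eqref{eq:drift}, outside an event of probability $Cn^{-2}$,
\[
\max_j\norm{S_j}\le s_n:=C\big(n^{-1/4+\delta/2}\log n+n^{\delta+\lambda-1/2}\big).
\]
Both exponents are less than $-\lambda$. When this bound holds, $\psi_j=\phi_j-S_j$ satisfies
\begin{equation}\label{eq:contract}
|\psi_{j+1}(\xi)|\le(1-\alpha_j(\xi))|\psi_j(\xi)|+\alpha_j(\xi)\big(\gamma\norm{\psi_j}+2s_n\big).
\end{equation}
Suppose that $\norm{\psi_i}\le2Hs_n+z$ with $z\ge0$. Since $\gamma(2Hs_n+z)+2s_n=2Hs_n+\gamma z$, induction in \eqref{eq:contract} gives, for $j\ge i$,
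\[
|\psi_j(\xi)|\le2Hs_n+\gamma z+(1-\gamma)z\prod_{l=i}^{j-1}(1-\alpha_l(\xi)).
\]
So $z$ can be replaced by $\frac{1+\gamma}{2}z$ after any block of steps in which each pair is visited at least $\sqrt n$ times.

Split the window into $\lceil\log^2n\rceil$ blocks of nearly equal length, and each block into runs of $L$ steps. By Assumption \ref{as:reach}, the number of visits to a given pair in a given block stochastically dominates a binomial variable with mean
\[
\frac{c\,\eta_n^{n_0}\,n'}{\log^2n}=n^{1/2+\delta-n_0\kappa\lambda+o(1)}.
\]
This exponent exceeds $\frac12$. By Chernoff's bound, every pair has at least $\sqrt n$ visits in every block, outside an event of probability $Cn^{-2}$. Starting from $z=H$, we conclude that
\[
\norm{\phi_n}\le(2H+1)s_n+H\Big(\frac{1+\gamma}{2}\Big)^{\log^2n}.
\]
This proves (ii). The actor entered the argument only through \eqref{eq:drift}, so the constants are the same for steered runs.
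\end{proof}

\subsection{Identification of the Approximate Flow}

\begin{proposition}\label{prop:flow}
\begin{itemize}
\item[(i)] There is $T_0$, independent of the initial condition, such that for every solution of \eqref{eq:ode} the curve $\theta(\tau_t)=\theta_t$ is an approximate flow on $[T_0,\infty)$.
\item[(ii)] There is $C$ such that the following holds for all $n_1\ge C$, both for \eqref{eq:alg} and for any run steered until step $n_1$. With probability at least $1-C/n_1$, there is an approximate flow on $[\tau_{n_1},\infty)$ with
\begin{equation}\label{eq:close}
\norm{\theta(\tau_n)-\theta_n}\le n^{\lambda-1/2}\log n\qquad\text{for all }n\ge n_1.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i) Equation \eqref{eq:flow} holds with $\rho=\rho^{f_t}\ge(1-\gamma)\mu$ and $|\epsilon|\le2\norm{\phi_t}$. Apply Lemma \ref{lem:critic}(i).

(ii) Let $\widehat A_n=Q_n-\langle f_n,Q_n\rangle$. The variables $\theta_n$, $Q_n$ and $\rho_n$ are $\mathcal{F}_n$-measurable. So, for $n\ge n_1$,
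\[
\theta_{n+1}(x,a)=\theta_n(x,a)+\beta_n\rho_n(x)f_n(x,a)\widehat A_n(x,a)+\beta_nM_n(x,a),
\]
where the $M_n$ are bounded martingale differences with $\sum_aM_n(x,a)=0$. Since $\sum_{j\ge n}\beta_j^2\le Cn^{2\lambda-1}$, the series $R_n=\sum_{j\ge n}\beta_jM_j$ converges almost surely. The Azuma--Hoeffding inequality gives $\prob(\norm{R_n}>n^{\lambda-1/2}\log n)\le Cn^{-2}$. Thus, with probability at least $1-C/n_1$,
\[
\norm{R_n}\le n^{\lambda-1/2}\log n\quad\text{and}\quad\norm{\phi_n}\le n^{-\lambda'}\qquad\text{for all }n\ge n_1.
\]
Define $\theta(\tau_n)=\theta_n+R_n$ and interpolate linearly. On $(\tau_n,\tau_{n+1})$ the derivative of this curve is $\rho_nf_n\widehat A_n$. This is \eqref{eq:flow} with $\rho=\rho_n$ and
\[
\epsilon=\frac{f_n}{f}\,\widehat A_n-A^f_\eta .
\]
We have $|\log(f_n/f)|\le2\norm{\theta(\tau)-\theta_n}\le2\norm{R_n}+2H\beta_n$ and $|\eta(\tau)-\eta_n|\le C\beta_n$. Hence $|\epsilon|\le C(\norm{R_n}+\beta_n+\norm{\phi_n})$. Since $\lambda<\frac14$ and $\lambda'>\lambda$, this is at most $1/\tau_{n+1}$ once $n_1$ is large.
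\end{proof}

\section{Convergence of the Actor Flow}\label{sec:conv}

From now on a prime denotes $d/d\tau$, and differential inequalities hold almost everywhere. We only consider times so large that $\eta\le\bar\eta$ and $|\eta'|\le(\kappa+1)\eta/\tau$.

\subsection{Preliminary estimates}

Let $P^f_\eta$ be the state transition matrix of $f$ in $\mathcal{M}_\eta$, and let $E^f_\eta=V^*_\eta-V^f_\eta\ge0$. The advantage function of $f$ in $\mathcal{M}_\eta$ is $(1-\eta)A^f_\eta$, and that of an optimal policy is $-(1-\eta)\Delta_\eta$. The Bellman equations of $\mathcal{M}_\eta$ therefore give
\begin{align}
V^{d}_\eta-V^f_\eta&=(1-\eta)(\mathrm{Id}-\gamma P^{d}_\eta)^{-1}\langle d,A^f_\eta\rangle,\label{eq:pd}\\
E^f_\eta&=(1-\eta)(\mathrm{Id}-\gamma P^{f}_\eta)^{-1}\langle f,\Delta_\eta\rangle,\label{eq:gap}\\
(1-\eta)\big[A^f_\eta(x,b)+\Delta_\eta(x,b)\big]&=E^f_\eta(x)-\gamma\sum_yp_\eta(y|x,b)E^f_\eta(y),\label{eq:adv}
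\end{align}
for all policies $d$ and $f$. The first two identities are the performance difference lemma \cite{kakade}. From \eqref{eq:gap} and \eqref{eq:adv},
\begin{equation}\label{eq:basic}
f(x,b)\Delta_\eta(x,b)\le2\norm{E^f_\eta},\qquad\big|A^f_\eta(x,b)+\Delta_\eta(x,b)\big|\le2\norm{E^f_\eta}.
\end{equation}

Put $G=\max_{x,a}f(x,a)|A^f_\eta(x,a)|$. A \emph{modal policy} of $f$ is a deterministic policy $d$ that picks a most likely action of $f$ in each state. Since $f(x,d(x))\ge1/K$, \eqref{eq:pd} and \eqref{eq:basic} give
\begin{equation}\label{eq:modal}
\norm{E^f_\eta-E^d_\eta}\le HKG,\qquad\Delta_\eta(x,d(x))\le2K\norm{E^f_\eta}.
\end{equation}

\begin{lemma}\label{lem:lyap}
Let $w\in(0,\infty)^{\X}$. There are constants $c$ and $C$ such that, along every approximate flow, $\Err=w\cdot E^f_\eta$ satisfies
\begin{equation}\label{eq:lyap}
\Err'\le-cG^2+\frac C{\tau^2}+\frac{C\Err}{\tau}.
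\end{equation}
\end{lemma}

\begin{proof}
Let $\nu=w^\top(\mathrm{Id}-\gamma P^f_\eta)^{-1}$, so that $w(x)\le\nu(x)\le C$. Differentiating \eqref{eq:pd} in $d$ at $d=f$ gives
\[
\frac{\partial\Err}{\partial\theta(x,a)}=-(1-\eta)\nu(x)f(x,a)A^f_\eta(x,a).
\]
Since $A(A+\epsilon)\ge\frac12A^2-\frac12\epsilon^2$, the motion of $\theta$ contributes at most $-cG^2+C\tau^{-2}$ to $\Err'$.

For the motion of $\eta$, use \eqref{eq:gap} to write $\Err=(1-\eta)\sum_{x,a}\nu(x)f(x,a)\Delta_\eta(x,a)$. We have $|\partial_\eta\nu|\le C\nu$, and Lemma \ref{lem:orders} gives $|\partial_\eta\Delta_\eta|\le C\Delta_\eta/\eta$. All terms of the sum are non-negative, so $|\partial_\eta\Err|\le C\Err/\eta$. Multiplying by $|\eta'|$ gives the last term of \eqref{eq:lyap}.
\end{proof}

For a fixed state $x$, we will use the variables $u_b=e^{-\theta(x,b)}$ and $Z=\sum_be^{\theta(x,b)}$. Since $u_bf(x,b)=1/Z$, they satisfy
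\begin{equation}\label{eq:u}
u_b'=-\frac{\rho}{Z}\big[A^f_\eta(x,b)+\epsilon(\tau,x,b)\big],\qquad\prod_bu_b=1.
\end{equation}
The factor $\rho/Z$ is the same for all actions. As the $u_b$ of the bad actions grow, the constraint forces $Z$ to grow, and this slows every other comparison in the state.

\subsection{Convergence to perfect policies}

\begin{proposition}\label{prop:elim}
Let $k\ge0$ be an integer with $\kappa k<1$. Suppose that $I(x,a)=\infty$ for every fragile pair of order at most $k$. Then every approximate flow satisfies $\norm{E^f_\eta}=o(\eta^k)$.
\end{proposition}

\begin{proof}
We use induction on $k$. If $k\ge1$, the hypotheses also hold for $k-1$, so we may assume that $\norm{E^f_\eta}=o(\eta^{k-1})$. Note that $\tau\eta^k\to\infty$, because $\kappa k<1$. Define
\[
W=\eta^{-k}E^f_\eta,\qquad\widehat G=\eta^{-k}G.
\]

\emph{Step 1: $W$ converges.} Let $\mathcal{D}$ be the finite set of deterministic policies that use only actions of order at least $k$. By \eqref{eq:modal} and the induction hypothesis, the modal policies belong to $\mathcal{D}$ for large $\tau$. For $k=0$ this is trivial. For $d\in\mathcal{D}$, \eqref{eq:gap} shows that, as $\eta\to0$,
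\begin{equation}\label{eq:Wd}
\eta^{-k}E^d_\eta\to W^d:=(\mathrm{Id}-\gamma P_0^d)^{-1}\delta^d,\qquad\text{where}\quad\delta^d(x)=\lim_{\eta\to0}\eta^{-k}\Delta_\eta(x,d(x)).
\end{equation}
Hence, by \eqref{eq:modal},
\begin{equation}\label{eq:near}
\min_{d\in\mathcal{D}}\norm{W-W^d}\le HK\widehat G+o(1).
\end{equation}
Fix $w\in(0,\infty)^\X$ and put $Y=w\cdot W\ge0$. By \eqref{eq:near}, $Y\le C(1+\widehat G^2)$. Lemma \ref{lem:lyap} and $|\eta'|\le C\eta/\tau$ then give
\begin{equation}\label{eq:Y}
Y'\le\eta^k\Big[-c\widehat G^2+\frac{C}{(\tau\eta^k)^2}+\frac{CY}{\tau\eta^k}\Big]\le\eta^k\Big[-\frac c2\widehat G^2+o(1)\Big].
\end{equation}
Let $\mathcal{S}=\{w\cdot W^d:d\in\mathcal{D}\}$. By \eqref{eq:near} and \eqref{eq:Y}, for each $z>0$ there is a time after which $Y'<0$ whenever $\dist(Y,\mathcal{S})\ge z$. So $Y$ is bounded, and it eventually stops crossing upwards any given compact interval disjoint from $\mathcal{S}$. Since $\mathcal{S}$ is finite, $Y$ converges. Positive vectors $w$ span $\mathbb{R}^\X$, so $W$ converges.

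Moreover $\int^\infty\eta^k\,d\tau=\infty$ and $Y\ge0$, so \eqref{eq:Y} forces $\liminf\widehat G=0$. By \eqref{eq:near}, the limit of $W$ is $W^d$ for some $d\in\mathcal{D}$. We suppose that $W^d\ne0$ and derive a contradiction.

\emph{Step 2: a perfect action keeps an advantage.} Let $x$ maximize $W^d$, and put $a=d(x)$. By \eqref{eq:Wd}, $\delta^d(x)\ge(1-\gamma)W^d(x)>0$. So $\ord(x,a)=k$. Let $a^*$ be a perfect action at $x$. By \eqref{eq:adv},
\[
A^f_\eta(x,a^*)\ge\eta^k\big[(1-\gamma)W^d(x)-o(1)\big].
\]
Since $|\epsilon|\le1/\tau=o(\eta^k)$, \eqref{eq:u} gives $u_{a^*}'\le-c\eta^k/Z$ after some large time $T_1$. But $u_{a^*}$ is positive. Therefore
\begin{equation}\label{eq:finite}
\int_{T_1}^\infty y(\tau)\frac{d\tau}{\tau}<\infty,\qquad\text{where}\quad y=\frac{\tau\eta^k}{Z}.
\end{equation}

\emph{Step 3: an upper bound for $Z$.} Let $B$, $m$ and $D$ be the quantities in \eqref{eq:depth} for the pair $(x,a)$. Write $j_b=\ord(x,b)$. Since $W$ is bounded, \eqref{eq:basic} and \eqref{eq:u} give
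\[
|u_b'|\le C\eta^{\min(j_b,k)}/Z.
\]
If $b\notin B$, then $u_b$ is bounded, by \eqref{eq:finite}. If $b\in B$, then $k-j_b\ge1$. Integrating, and using that $\eta$ is non-increasing, we get
\[
\eta(\tau)^{k-j_b}\big(1+u_b(\tau)\big)\le C\bar y(\tau),\qquad\text{where}\quad\bar y(\tau)=\eta(\tau)+\int_{T_1}^\tau\frac{\eta(\tau)}{\eta(\sigma)}\,y(\sigma)\,\frac{d\sigma}{\sigma}.
\]
The constraint in \eqref{eq:u} gives $Z=\sum_{b'}\prod_{b\ne b'}u_b\le C\prod_{b\in B}(1+u_b)$. Since $D-k=\sum_{b\in B}(k-j_b)$, we obtain
\begin{equation}\label{eq:key}
\tau\eta^D=y\,Z\,\eta^{D-k}\le C\,y\,\bar y^{\,m-1}.
\end{equation}

\emph{Step 4: the contradiction.} Suppose first that $B$ is empty or that $\kappa=0$. In both cases $\kappa D<1$, so $\int^\infty\eta^D\,d\tau=\infty$. But $\bar y$ is bounded by \eqref{eq:finite}, so \eqref{eq:key} and \eqref{eq:finite} show that this integral is finite.

In the remaining case $k\ge1$ and $\kappa>0$, and the pair $(x,a)$ is fragile. If $T_1$ was chosen large enough, then $\eta(\tau)/\eta(\sigma)\le(\sigma/\tau)^{\kappa/2}$ for $\tau\ge\sigma\ge T_1$. Fubini's theorem and \eqref{eq:finite} now give $\int_{T_1}^\infty\bar y\,d\tau/\tau<\infty$. By \eqref{eq:key}, $(\tau\eta^D)^{1/m}\le C(y+\bar y)$. Hence $I(x,a)<\infty$, contrary to the hypothesis.
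\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Letting $n_1\to\infty$ in Proposition \ref{prop:flow}(ii), we see that almost every run of \eqref{eq:alg} has an approximate flow satisfying \eqref{eq:close}. The ratios $f_n(x,a)/f_{\theta(\tau_n)}(x,a)$ then tend to $1$. In view of Proposition \ref{prop:flow}(i), it is enough to prove both parts for approximate flows.

(i) Let $k'$ be the largest order that occurs and is at most $k$, or $k'=0$ if there is none. By \eqref{eq:test}, Proposition \ref{prop:elim} applies to $k'$. By \eqref{eq:basic}, $f(x,a)\Delta_\eta(x,a)=o(\eta^{k'})$. Hence $f(x,a)\to0$ for every pair of order at most $k$.

(ii) Apply the same argument with $k=|\X|$, which covers all finite orders. For large $\tau$ the modal policies are then perfect, so \eqref{eq:modal} gives $\norm{E^f_\eta}\le HKG$. Take $w\equiv1$ in Lemma \ref{lem:lyap} and put $X=\tau\Err$. Then
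\[
\tau X'\le-cX^2+CX+C.
\]
So $X$ is bounded, that is, $\norm{E^f_\eta}=O(1/\tau)$. The second estimate in \eqref{eq:rate} follows from \eqref{eq:basic}. The first follows from the second and from \eqref{eq:gap} at $\eta=0$, where only actions of order $0$ contribute.
\end{proof}

\subsection{Lock-in of fragile actions}

Fix a pair $(x,a)$ as in Theorem \ref{thm:lock}, and let $k\ge1$ be its order. Let $d^\circ$ be a deterministic policy that plays $a$ at $x$ and a perfect action in every other state.

\begin{proposition}\label{prop:lock}
For each $\ell>0$ there is $T_*$ with the following property. Suppose that $T_1\ge T_*$, and that an approximate flow on $[T_1,\infty)$ satisfies
\begin{equation}\label{eq:start}
e^{-\theta(T_1)(x',b)}\ge\ell\,T_1^{1/K}\qquad\text{for all }x'\in\X\text{ and }b\ne d^\circ(x').
\end{equation}
Then $f(x,a)\to1$.
\end{proposition}

\begin{proof}
All constants below are independent of $T_1$ and of the flow. We increase $T_*$ finitely many times.

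Since $I(x,a)<\infty$, we have $\kappa>0$. Choose $h\in(\frac12,1)$ such that no integer multiple of $\kappa$ lies in $[h,1)$, and put
\[
\omega=\eta^k+\tau^{-h}.
\]
Then $|\omega'|\le C\omega/\tau$ and $\tau\omega\to\infty$. Call a pair \emph{low} if its order $j$ satisfies $j<k$ and $\kappa j<1$. For a low pair, $\omega=o(\eta^j)$. For every other pair, $\Delta_\eta\le C\omega$. Suboptimal actions are low.

\emph{Step 1: the value error stays of order $\omega$.} Take $w\equiv1$ in Lemma \ref{lem:lyap}. By \eqref{eq:start} and the constraint in \eqref{eq:u}, at time $T_1$ every action not used by $d^\circ$ has probability at most $\ell^{-K}/T_1$. By \eqref{eq:gap}, $\Err\le M\omega$ at that time, for any large enough constant $M$.

Consider a time at which $M\omega\le\Err\le2M\omega$. If $T_*$ is large, depending on $M$, the second bound in \eqref{eq:modal} shows that a modal policy $d$ uses no low pair. Then $\norm{E^d_\eta}\le C_1\omega$, with $C_1$ independent of $M$. Fix $M$ large compared with $C_1$. The first bound in \eqref{eq:modal} then gives $G\ge c\omega$, and Lemma \ref{lem:lyap} yields
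\[
\Big(\frac\Err\omega\Big)'\le-c\omega+\frac{C}{\tau^2\omega}+\frac{CM}{\tau}<0
\]
if $T_*$ is large. Hence $\Err\le2M\omega$ on $[T_1,\infty)$.

\emph{Step 2: a lower bound for $Z$.} Work in the state $x$, and write $j_b=\ord(x,b)$. Put
\[
v_b=u_b-u_a\quad(b\ne a),\qquad s(\tau)=\int_{T_1}^\tau\frac\rho Z\,d\sigma.
\]
By \eqref{eq:start}, $v_b(T_1)\ge2$ if $T_*$ is large. By \eqref{eq:u}, \eqref{eq:basic}, Step 1 and $\Delta_\eta(x,a)\le C\omega$,
\begin{equation}\label{eq:v}
\frac{dv_b}{ds}\ge\Delta_\eta(x,b)-C\omega.
\end{equation}
If $b$ is low, the right side is at least $c\eta^{j_b}$, so that $u_b\ge v_b\ge c\eta^{j_b}s$.

Let $T_2\le\infty$ be the first time at which some $v_b$ equals $1$. Let $B'$ be any set of low actions at $x$, and let $J=\sum_{b\in B'}j_b$. Before time $T_2$,
\[
Z\ge\frac1{u_a}=\prod_{b\ne a}u_b\ge c\,\eta^{J}s^{|B'|}.
\]
Since $Z\,ds=\rho\,d\tau\le d\tau$ and $\eta$ is non-increasing, integration gives
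\begin{equation}\label{eq:s}
s(\tau\wedge T_2)\le C\big(\tau\,\eta(\tau)^{-J}\big)^{1/(1+|B'|)}\qquad\text{for all }\tau\ge T_1.
\end{equation}

\emph{Step 3: the lead is never lost.} If $\chi$ is $C^1$ and decreases to zero, Fubini's theorem gives
\[
\int_{T_1}^{T_2}\chi\,ds=\int_{T_1}^\infty s(\tau\wedge T_2)\,|\chi'(\tau)|\,d\tau.
\]
First let $B'$ consist of one suboptimal action. Then \eqref{eq:s} reads $s(\tau\wedge T_2)\le C\sqrt\tau$, and
\[
\int_{T_1}^{T_2}\tau^{-h}\,ds\le C\,T_1^{1/2-h}.
\]
If $\kappa k\ge1$, then $\eta^k\le\tau^{-h}$ for large $\tau$, and the same bound holds for $\int_{T_1}^{T_2}\eta^k\,ds$. If $\kappa k<1$, all actions of order less than $k$ are low, and we take $B'$ to be the set of all such actions at $x$. With $m=m(x,a)$ and $D=D(x,a)$, we have $1+|B'|=m$ and $km-J=D$. Since $|(\eta^k)'|\le C\eta^k/\tau$, \eqref{eq:s} gives
\[
\int_{T_1}^{T_2}\eta^k\,ds\le C\int_{T_1}^\infty(\tau\eta^D)^{1/m}\,\frac{d\tau}{\tau}.
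\]
This is a tail of the convergent integral $I(x,a)$. In both cases $\int_{T_1}^{T_2}\omega\,ds$ is as small as we wish if $T_*$ is large. By \eqref{eq:v}, every $v_b$ then stays above $\frac32$ up to time $T_2$. Hence $T_2=\infty$.

Finally, $s\to\infty$. Otherwise all $u_b$ would be bounded by \eqref{eq:u}, so $Z$ would be bounded, and then $s\to\infty$ after all. If $b_0$ is a suboptimal action at $x$, it follows that $u_{b_0}\ge cs\to\infty$. Since $u_b\ge1$ for all $b\ne a$, we get $f(x,b)\le u_a/u_b\le u_a\le1/u_{b_0}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lock}]
(i) Take $\ell=1$ and $T_1=\max(T_0,T_*,1)$, with $T_0$ from Proposition \ref{prop:flow}(i). By \eqref{eq:speed}, the logits move by at most $HT_1$ up to actor time $T_1$. So \eqref{eq:start} holds whenever
\[
\theta_0(x',b)<-HT_1-\log T_1\qquad\text{for all }x'\text{ and }b\ne d^\circ(x').
\]
This is a non-empty open set of initial actors, and Proposition \ref{prop:lock} applies.

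(ii) Let $q>0$ be the smallest entry of $r$ and $Q_0$. By induction, all entries of $Q_n$ are at least $q$. Steer the run until step $n_1$ as follows: $\tilde x_n$ cycles through the states in a fixed order, and $\tilde a_n=d^\circ(\tilde x_n)$.

Fix a state $x'$, and let $u_b$ and $Z$ refer to this state and to $\theta_n$. At a steered visit to $x'$, each $u_b$ with $b\ne d^\circ(x')$ is multiplied by $\exp\big(\beta_nQ_n(x',\tilde a_n)f_n(x',b)\big)$. The exponent is bounded and $u_bf_n(x',b)=1/Z$. So $u_b$ increases by an amount between $z_n$ and $Cz_n$, where
\[
z_n=\beta_nQ_n(x',\tilde a_n)/Z.
\]
Let $z$ be the sum of the $z_n$ over the steered visits to $x'$. During the steering these $u_b$ lie between their initial values and $C(1+z)$, so $Z\le C(1+z)^{K-1}$. Since $\beta_n$ is non-increasing,
\[
q\Big(\frac{\tau_{n_1}}{|\X|}-C\Big)\le\sum_{n<n_1:\ \tilde x_n=x'}\beta_nQ_n(x',\tilde a_n)\le C(1+z)^K.
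\]
At step $n_1$ we therefore have $u_b\ge z\ge c\,\tau_{n_1}^{1/K}$ if $n_1$ is large. The constants depend on $\theta_0$ but not on $n_1$ or on the critic's samples.

Put $\ell=c/2$ and fix $n_1$ large. By Proposition \ref{prop:flow}(ii), with probability at least $\frac12$ the steered run has an approximate flow satisfying \eqref{eq:close}. This flow satisfies \eqref{eq:start} with $T_1=\tau_{n_1}\ge T_*$. So $f_n(x,a)\to1$ with probability at least $\frac12$ in the steered run.

In the true algorithm, each of the $n_1$ prescribed samples has positive conditional probability, because $\rho_n\ge\underline\rho$ and $f_n>0$. All other draws have the same conditional distributions in the two runs. The law of the steered run is thus absolutely continuous with respect to the law of the true run, and the event $\{f_n(x,a)\to1\}$ has positive probability.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:sharp} and \ref{cor:universal}]
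Under the hypothesis of Corollary \ref{cor:sharp}, each fragile pair has $D(x,a)\ge2\ord(x,a)$. If $I(x,a)=\infty$, then $\kappa D(x,a)\le1$, so $\kappa\ord(x,a)\le\frac12$ and \eqref{eq:test} holds. Sufficiency now follows from Theorem \ref{thm:conv}(i), and necessity from Theorem \ref{thm:lock}(ii). For the power law, $\eta(\tau)=(1+\lambda\tau/\zeta_0)^{-\kappa}$. Hence $I(x,a)=\infty$ exactly when $\kappa D(x,a)\le1$. Likewise $\int_0^\infty\zeta_t\eta_t^{D^*}dt=\int_0^\infty\eta^{D^*}d\tau$ is infinite exactly when $\kappa D^*\le1$.

In Corollary \ref{cor:universal} we have $\kappa=0$. So \eqref{eq:rates} holds for every $n_0$, and \eqref{eq:test} holds for every fragile pair. Apply Theorem \ref{thm:conv}(ii).
\end{proof}

Corollary \ref{cor:margin} is proven in Appendix \ref{app:margin}.

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:orders}}\label{app:orders}

Let $d$ be a deterministic policy. Its transition matrix and its rewards in $\mathcal{M}_\eta$ are affine in $\eta$. Put $Q^d_\eta(x,a)=r(x,a)+\gamma\sum_yp(y|x,a)V^d_\eta(y)$. By Cramer's rule, each entry of $V^d_\eta$ and $Q^d_\eta$ is a polynomial of degree at most $|\X|$ divided by $\det(\mathrm{Id}-\gamma P^d_\eta)$. This determinant has no zero in $[0,1]$.

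There are finitely many differences $V^d_\eta(x)-V^{d'}_\eta(x)$ and $Q^d_\eta(x,a)-Q^d_\eta(x,b)$. Choose $\bar\eta\le\frac12$ so that each of them is either identically zero or has no zero in $(0,\bar\eta]$. A deterministic policy $d^*$ that is optimal in $\mathcal{M}_{\bar\eta}$ is then optimal for all $\eta\in(0,\bar\eta]$, and for $\eta=0$ by continuity. Hence, on $[0,\bar\eta]$,
\[
V^*_\eta=V^{d^*}_\eta,\qquad\Delta_\eta(x,a)=Q^{d^*}_\eta(x,d^*(x))-Q^{d^*}_\eta(x,a).
\]
All claims follow from these formulas. \qed

\section{Proof of Corollary \ref{cor:margin}}\label{app:margin}

Let $r_-<r_+$ be the two rewards. For any policy $f$ and initial state $x$,
\[
Hr_+-V^f_\eta(x)=(r_+-r_-)\sum_{i\ge0}\gamma^i\,\prob(\text{failure at step }i),
\]
where the actions are drawn from $(1-\eta)f+\eta/K$. Let $j=\mar^f(x)$, which is finite by Assumption \ref{as:reach}. A fixed path to a failure with $j$ faults has probability at least $c\eta^j$. Conversely, a failure at step $i$ needs at least $j$ trembles in $i+1$ steps, so its probability is at most $\binom{i+1}{j}\eta^j$. Summing over $i$, we find constants depending on $f$ such that
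\[
c\,\eta^{\mar^f(x)}\le Hr_+-V^f_\eta(x)\le C\eta^{\mar^f(x)}\qquad\text{for }0<\eta\le\bar\eta.
\]
By Theorem \ref{thm:conv}(ii), each limit point $f$ is perfect. So $V^f_\eta(x)\ge V^{f'}_\eta(x)$ for every policy $f'$ and all $\eta\le\bar\eta$. Letting $\eta\to0$ gives $\mar^f(x)\ge\mar^{f'}(x)$. \qed

\begin{thebibliography}{99}

\bibitem{agarwal} A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{Journal of Machine Learning Research}, 22(98):1--76, 2021.

\bibitem{benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem{blackwell} D.~Blackwell. Discrete dynamic programming. \emph{Annals of Mathematical Statistics}, 33(2):719--726, 1962.

\bibitem{dallal} E.~Dallal, D.~Neider, and P.~Tabuada. Synthesis of safety controllers robust to unmodeled intermittent disturbances. In \emph{IEEE Conference on Decision and Control}, 2016.

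\bibitem{garrido} E.~C. Garrido-Merch\'an. When is a game a Markov decision process? Correspondences between game theory and reinforcement learning. arXiv:2610.41962, 2026.

\bibitem{hajek} B.~Hajek. Cooling schedules for optimal annealing. \emph{Mathematics of Operations Research}, 13(2):311--329, 1988.

\bibitem{hamza} I.~Hamza and Z.~Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.

\bibitem{hu} Y.~Hu, Z.~Ji, and M.~Telgarsky. Actor-critic is implicitly biased towards high entropy optimal policies. In \emph{International Conference on Learning Representations}, 2022.

\bibitem{john} G.~H. John. When the best move isn't optimal: Q-learning with exploration. In \emph{AAAI Conference on Artificial Intelligence}, 1994.

\bibitem{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{International Conference on Machine Learning}, 2002.

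\bibitem{khodadadian} S.~Khodadadian, T.~T. Doan, S.~T. Maguluri, and J.~Romberg. Finite sample analysis of two-time-scale natural actor-critic algorithm. arXiv:2101.10506, 2021.

\bibitem{konda1999} V.~R. Konda and V.~S. Borkar. Actor-critic-type learning algorithms for Markov decision processes. \emph{SIAM Journal on Control and Optimization}, 38(1):94--123, 1999.

\bibitem{konda2000} V.~R. Konda and J.~N. Tsitsiklis. Actor-critic algorithms. In \emph{Advances in Neural Information Processing Systems}, pages 1008--1014, 2000.

\bibitem{kumar} N.~Kumar, T.~Dahan, L.~Cohen, A.~Barua, G.~Ramponi, K.~Y. Levy, and S.~Mannor. Optimal sample complexity for single time-scale actor-critic with momentum. arXiv:2602.01505, 2026.

\bibitem{lattimore1} T.~Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.

\bibitem{lattimore2} T.~Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

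\bibitem{li2023} G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

\bibitem{li2024} Y.~Li, G.~Lan, and T.~Zhao. Homotopic policy mirror descent: Policy convergence, algorithmic regularization, and improved sample complexity. \emph{Mathematical Programming}, 2024.

\bibitem{mei} J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. In \emph{International Conference on Machine Learning}, 2020.

\bibitem{selten} R.~Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. \emph{International Journal of Game Theory}, 4:25--55, 1975.

\bibitem{singh} S.~Singh, T.~Jaakkola, M.~L. Littman, and C.~Szepesv\'ari. Convergence results for single-step on-policy reinforcement-learning algorithms. \emph{Machine Learning}, 38:287--308, 2000.

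\bibitem{sutton2018} R.~S. Sutton and A.~G. Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.

\bibitem{sutton1999} R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. In \emph{Advances in Neural Information Processing Systems}, pages 1057--1063, 1999.

\bibitem{veinott} A.~F. Veinott. Discrete dynamic programming with sensitive discount optimality criteria. \emph{Annals of Mathematical Statistics}, 40(5):1635--1660, 1969.

\bibitem{ws} Z.~Wang and J.~Sirignano. Global convergence of the ODE limit for online actor-critic algorithms in reinforcement learning. arXiv:2108.08655, 2021.

\bibitem{wu} Y.~Wu, W.~Zhang, P.~Xu, and Q.~Gu. A finite time analysis of two time-scale actor critic methods. arXiv:2005.01350, 2020.

\end{thebibliography}

\end{document}
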